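\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}

\title[]{Inelastic Kaczmarz Kac Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steinerberger's Kaczmarz Kac walk modifies a linear system $Ax=b$ by orthogonalizing random pairs of rows. He asked whether it, or a natural variation, is numerically useful. We show that on every invertible $n\times n$ matrix with unit rows it needs at least order $n^2$ steps to improve the randomized Kaczmarz rate by a fixed factor. This changes when rows are only partially orthogonalized, with strength $\omega<1$. For every nonzero $m\times n$ matrix, up to a prescribed time horizon and for inverse polylogarithmic $\omega$, all nonzero singular values obey, with high probability,
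$$\sigma_\ell(A^{(k)})^{-2}\approx\sigma_\ell(A)^{-2}+t_k,\qquad \log\det(I+t_kAA^T)\approx 2\omega k/m.$$
If $A$ is injective with condition number $\kappa$, then $O(mr\log^3(m\kappa))$ steps remove the $r$ largest singular values from the Kaczmarz rate. Conversely, for square matrices with uniformly random left singular vectors, no left preconditioner that can be applied in $k\geq n$ operations does substantially better than clipping $O(k\log n/n)$ singular values at each end of the spectrum. For such matrices the inelastic walk is optimal, up to logarithmic factors in the number of steps, whenever those smallest singular values are comparable.
\end{abstract}

\maketitle

\section{Introduction and Results}

\subsection{The Kaczmarz method.}
Consider a consistent system $Ax=b$, where $A\in\mathbb{R}^{m\times n}$ has rows $A_1,\dots,A_m$ and singular values $\sigma_1\geq\sigma_2\geq\dots$. A step of the Kaczmarz method \cite{kaczmarz} moves the current guess to the nearest point that satisfies one chosen equation. This takes $O(n)$ operations. For injective $A$ we write
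$$K(A)=\frac{\|A\|_F^2}{\sigma_n^2}\qquad\mbox{and}\qquad\kappa(A)=\frac{\sigma_1}{\sigma_n}.$$
The first quantity controls how many steps are needed.

\begin{thm}[Strohmer--Vershynin \cite{sv}]
Let $A$ be injective and draw the $i$-th equation with probability $\|A_i\|^2/\|A\|_F^2$. Then $\mathbb{E}\,\|x_k-x\|^2\leq(1-1/K(A))^k\|x_0-x\|^2$.
\end{thm}

\subsection{Kaczmarz Kac Walk.}
Steinerberger \cite{stein} proposed to lower $K(A)$ by letting the equations act on each other. Starting from rows of length 1, one repeatedly draws $i\neq j$ uniformly at random, sets
\begin{equation}\label{elastic}
A_j\leftarrow\frac{A_j-\langle A_i,A_j\rangle A_i}{\sqrt{1-\langle A_i,A_j\rangle^2}},
\end{equation}
and applies the same row operation to $b$. We denote the matrix after $k$ steps by $A^{(k)}$. For square matrices he predicted that small singular values grow like $\exp(k/n^2)$. Shah and Detherage \cite{sd} proved convergence to an orthogonal matrix. They later showed \cite{ds} that $\|(A^{(k)})^{-1}\|_F^2-n$ contracts in expectation by the factor $1-2/(n(n-1))$ per step, so that $O(n^2\log(n\kappa(A)))$ steps produce a well-conditioned matrix.

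For a dense matrix, $n^2$ steps already cost as much as Gaussian elimination. The question left open in \cite{stein} is whether the walk, or a natural variation of it, can be numerically useful. For that, it would have to achieve something much earlier. On square systems the original walk does not, whatever the matrix.

\begin{theorem}\label{thm1}
Let $A\in\mathbb{R}^{n\times n}$, $n\geq2$, be invertible with rows of length 1. For all $0<\eta<1$ and $k\geq 1$, the walk \eqref{elastic} satisfies
$$\mathbb{P}\Big(\min_{s\leq k}K(A^{(s)})\leq(1-\eta)K(A)\Big)\leq\frac{24\,k}{\eta^2\,n(n-1)}.$$
\end{theorem}

\subsection{Inelastic collisions.}
In Kac's model of a gas \cite{kac}, collisions conserve energy. The walk \eqref{elastic} likewise conserves the energy $\|A\|_F^2$, so it can only lower $K(A)$ by raising $\sigma_n$, which is slow. We will instead dissipate energy while leaving the small singular values almost untouched. Fix $0<\omega<1$.

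\begin{quote}
\textbf{Inelastic Kaczmarz Kac Walk.} Given $0\neq A\in\mathbb{R}^{m\times n}$, draw $(i,j)\in\{1,\dots,m\}^2$ with probability $(\|A_i\|^2+\|A_j\|^2)/(2m\|A\|_F^2)$. If $i\neq j$, set
\begin{equation}\label{inelastic}
A_j\leftarrow\frac{A_j-cA_i}{\sqrt{1-c^2}},\qquad\mbox{where}\quad c=\frac{2\omega\langle A_i,A_j\rangle}{\|A_i\|^2+\|A_j\|^2}.
\end{equation}
If $i=j$, divide $A_j$ by $\sqrt{1+2\omega}$. Apply the same row operation to $b$.
\end{quote}

To draw the pair, pick one index as Strohmer and Vershynin do, pick the other uniformly, and order them by a coin toss. For $\omega=1$ and unit rows, the pair is uniform and \eqref{inelastic} is exactly \eqref{elastic}. In general, \eqref{inelastic} changes the energy by
\begin{equation}\label{energy}
\frac{c^2(\|A_i\|^2+\|A_j\|^2)-2c\langle A_i,A_j\rangle}{1-c^2}=-(1-\omega)\,\frac{2c\langle A_i,A_j\rangle}{1-c^2}\leq0.
\end{equation}
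A step still reads two rows, writes one and preserves the solution.

\subsection{Main Result.}
Write $A^{(k)}=P_kA$, where $P_k\in\mathbb{R}^{m\times m}$ is the product of the first $k$ row operations of the inelastic walk. The walk has a natural clock,
$$t_k=\frac{2\omega}{m}\sum_{s=0}^{k-1}\frac{1}{\|A^{(s)}\|_F^2}.$$
When $\omega$ is small, its effect can be described completely. There is no assumption on the shape, rank, row lengths or singular vectors of $A$. Below, $\preceq$ is the positive semidefinite order.

\begin{theorem}\label{thm2}
Let $0\neq A\in\mathbb{R}^{m\times n}$ with $m\geq2$. Let $0<\varepsilon\leq1/4$, $0<\delta<1$, $L\geq1$ and
\begin{equation}\label{omega}
0<\omega\leq\frac{\varepsilon^2}{1400\,L\log(4mL/\delta)}.
\end{equation}
With probability at least $1-\delta$, for all $k$ with $\log(1+t_k\sigma_1^2)\leq L$,
\begin{equation}\label{law}
(1-\varepsilon)(I+t_kAA^T)\preceq(P_k^TP_k)^{-1}\preceq(1+\varepsilon)(I+t_kAA^T)
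\end{equation}
and
\begin{equation}\label{clock}
(1-2\varepsilon)\frac{2\omega k}{m}\leq\log\det(I+t_kAA^T)\leq(1+\varepsilon)\frac{2\omega k}{m}.
\end{equation}
In particular, for these $k$ and every $\ell$ with $\sigma_\ell>0$,
\begin{equation}\label{sing}
(1-\varepsilon)\left(\sigma_\ell^{-2}+t_k\right)\leq\sigma_\ell(A^{(k)})^{-2}\leq(1+\varepsilon)\left(\sigma_\ell^{-2}+t_k\right).
\end{equation}
\end{theorem}

One can picture a ceiling at height $t_k^{-1/2}$ descending on the spectrum. Singular values that it has reached are pushed down with it, and those far below it stay where they are. By \eqref{clock}, halving the height of the ceiling takes about $m/\omega$ steps for each singular value that is being pushed.

If $m=n$ and almost all singular values equal 1, then $\log(1+t_k)\approx2\omega k/n^2$. Relative to the bulk, the small singular values then grow at the exponential rate $\omega/n^2$. This is the prediction of \cite{stein}, slowed down by the factor $\omega$. If only $r$ singular values are large, the time scale $n^2$ is replaced by $nr$.

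\begin{corollary}
Let $A\in\mathbb{R}^{m\times n}$, $n\geq 2$, be injective. Let $\varepsilon,\delta,L,\omega$ be as in Theorem \ref{thm2}, with $L\geq16(\log(n\kappa(A))+1/\varepsilon)$. With probability at least $1-\delta$, for all $1\leq r<n$,
$$K(A^{(k)})\leq(1+5\varepsilon)\Big(r+\sum_{\ell>r}\frac{\sigma_\ell^2}{\sigma_n^2}\Big)\qquad\mbox{whenever}\quad\frac{mrL}{8\omega}\leq k\leq\frac{mnL}{8\omega}.$$
In the range corresponding to $r=n-1$ we also have $\kappa(A^{(k)})^2\leq1+5\varepsilon$.
\end{corollary}

Fix $\varepsilon,\delta$ and take $L$ as small and $\omega$ as large as allowed. Then $O(mr\log^3(m\kappa(A)))$ steps remove the $r$ largest singular values from the Kaczmarz rate. The walk does not need to know $r$.

For example, let $m=n$ and let $\sigma_\ell$ be proportional to $\ell^{-\alpha}$, with $\alpha\geq1$ fixed. Then $K(A)$ is of order $n^{2\alpha}\geq n^2$, and by Theorem \ref{thm1} the original walk needs order $n^2$ steps to lower it by a constant factor. Neither gives a subcubic bound on the cost. Now take $r=\lfloor n^{1-1/(2\alpha)}\rfloor$ in the Corollary. After $O(nr\log^3n)$ inelastic steps we have $K(A^{(k)})=O(nr)$. The inelastic walk followed by the Kaczmarz method thus reaches any fixed inverse polynomial accuracy in
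$$O\big(n^{3-1/(2\alpha)}\log^3n\big)\quad\mbox{operations.}$$

\subsection{Optimality.}
One may wonder whether cleverly chosen row operations could do much better. We prove a lower bound for a far larger class of preconditioners. Say that $P\in\mathbb{R}^{n\times n}$ \emph{has cost at most $k$} if the entries of $Px$ can be obtained from those of $x$ by a fixed sequence of $k$ operations $(y,z)\mapsto\alpha y+\beta z$. Here $y,z$ are inputs or earlier results, and $\alpha,\beta$ are arbitrary real constants. A product of $k$ operations on pairs of rows has cost at most $2k$. The definition also covers sparse approximate inverses, incomplete factorizations, fast transforms and their products.

\begin{theorem}\label{thm3}
There is a universal $c_0>0$ with the following property. Let $n\geq3$, $1\leq r\leq n$, $0<\varepsilon<1$ and
$$n\leq k\leq\frac{c_0\,\varepsilon^2\,nr}{\log(n/\varepsilon)}.$$
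Let $A=U\operatorname{diag}(\sigma_1,\dots,\sigma_n)V^T$, where $\sigma_1\geq\dots\geq\sigma_n>0$ and $V\in O(n)$ are arbitrary and $U$ is uniformly distributed on $O(n)$. With probability at least $1-e^{-c_0\varepsilon^2nr}$, every invertible $P$ of cost at most $k$ satisfies
$$K(PA)\geq(1-\varepsilon)\,\frac{r\sigma_r^2+\sum_{\ell>r}\sigma_\ell^2}{\sigma_{n-r+1}^2}\qquad\mbox{and}\qquad\kappa(PA)^2\geq(1-\varepsilon)\,\frac{\sigma_r^2}{\sigma_{n-r+1}^2}.$$
\end{theorem}

The matrix $P$ may depend on $A$, and the effort of finding it is not counted. For $r\leq n/2$, a perturbation of the identity of rank at most $2r$ clips the singular values to $[\sigma_{n-r+1},\sigma_r]$ and has cost $O(nr)$. So Theorem \ref{thm3} determines the best condition number available at a given cost, up to a factor $O(\log n)$ in the cost when $\varepsilon$ is fixed.

To compare with the walk, fix $\varepsilon\leq 1/4$ and $\delta$. Given $k\geq n$, take the smallest admissible $r$, which is $O(k\log n/n)$, and suppose $r<n$. Outside the two exceptional events, the walk reaches, in $k'=O(k\log^4(n\kappa(A)))$ steps,
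$$K(A^{(k')})\leq\frac{1+5\varepsilon}{1-\varepsilon}\cdot\frac{\sigma_{n-r+1}^2}{\sigma_n^2}\cdot\inf_{\operatorname{cost}(P)\leq k}K(PA).$$
The middle factor is bounded for polynomially decaying spectra and $r\leq n/2$. It appears because a preconditioner built from the smallest singular vectors can repair isolated small singular values, which the walk does not do on this time scale.

\subsection{The overdetermined case.}
For tall matrices, the experiments in \cite{stein} show the singular values of the original walk settling into a spread-out distribution. Theorem \ref{thm2} does not distinguish between $m=n$ and $m>n$. By the Corollary, the inelastic walk brings the condition number of every injective tall matrix within any fixed distance of 1 in $O(mn\log^3(m\kappa(A)))$ steps. As in \cite{stein}, this is a statement for consistent systems, since row operations need not preserve least squares solutions.

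\subsection{Related results.}
The closest work is that of Detherage and Shah \cite{ds}. Their potential suggests following the inverse of the matrix, and both the proof of Theorem \ref{thm1} and identity \eqref{mart} below build on that idea. Inelastic versions of Kac's model are known in kinetic theory \cite{pt}. To first order in $\omega$, an average step of our walk is $A\mapsto(I-\beta AA^T)A$ for a small $\beta$. This is an orthogonalizing iteration of Kovarik type \cite{kovarik}, and Popa \cite{popa} combined such iterations with the Kaczmarz method.

Rates that ignore the largest singular values are known for block Kaczmarz methods \cite{dnry,dr,dy}. They can also be obtained from an explicit low-rank approximation \cite{cetw,ftu}. Several of these methods use fewer arithmetic operations than ours, and we claim no record for the complexity of solving linear systems. What is new here is that a memoryless interaction of two rows has the same effect, that it obeys a two-sided law for every matrix, and that Theorem \ref{thm3} limits what any cheap preconditioner can add. Lower bounds for generic linear maps by counting parameters are classical, see \cite{valiant}. In our setting $PA$ only has to be well conditioned and the coefficients of $P$ are unbounded, which requires an additional argument.

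We have not optimized the constants. In \S\ref{fixed} we prove a weaker estimate for every fixed $\omega<1$, which shows that the obstruction in Theorem \ref{thm1} is specific to $\omega=1$.

\section{Proofs}

\subsection{A single collision.}
We write $\|\cdot\|$ for the operator norm of a matrix and $\mathbb{E}_k$ for expectation conditional on the first $k$ steps. We abbreviate
$$G_k=A^{(k)}(A^{(k)})^T,\qquad G=G_0,\qquad F_k=\tr G_k,\qquad h_k=t_{k+1}-t_k=\frac{2\omega}{mF_k}.$$
Let $R_k$ be the row operation with $A^{(k+1)}=R_kA^{(k)}$. Note that $|c|\leq\omega$ in \eqref{inelastic}, and that the formula for $c$ gives $c=\omega$ when $i=j$. If $i\neq j$, then $R_k^{-1}$ differs from the identity only in the coordinates $(i,j)$, where
$$R_k^{-1}=\begin{pmatrix}1&0\\c&\sqrt{1-c^2}\end{pmatrix}\qquad\mbox{and}\qquad R_k^{-1}R_k^{-T}=\begin{pmatrix}1&c\\c&1\end{pmatrix}.$$
Together with the rule for $i=j$, this shows that in all cases
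\begin{equation}\label{X}
R_k^{-1}R_k^{-T}=I+X_k,\qquad X_k=c\,(e_ie_j^T+e_je_i^T).
\end{equation}

\begin{lemma}
For every $0<\omega<1$,
$$-\omega I\preceq X_k\preceq2\omega I,\qquad\mathbb{E}_kX_k=h_kG_k,\qquad\mathbb{E}_kX_k^2\preceq4\omega h_k\|G_k\|\,I.$$
\end{lemma}

\begin{proof}
The nonzero eigenvalues of $X_k$ are $\pm c$ if $i\neq j$ and $2\omega$ if $i=j$. This is the first claim. Let $g_{ij}$ be the entries of $G_k$, and let $p_{ij}$ and $c_{ij}$ be the probability and the coefficient of the pair $(i,j)$. Pairs of zero rows are never drawn and are omitted from all sums. By construction,
\begin{equation}\label{pc}
p_{ij}c_{ij}=h_kg_{ij}/2,
\end{equation}
which gives the second claim. Finally, $X_k^2$ is diagonal and $X_k^2\preceq2c^2(e_ie_i^T+e_je_j^T)$. The $j$-th diagonal entry of $\mathbb{E}_kX_k^2$ vanishes if $g_{jj}=0$, and is otherwise at most
$$4\sum_ip_{ij}c_{ij}^2=4\omega h_k\sum_i\frac{g_{ij}^2}{g_{ii}+g_{jj}}\leq4\omega h_k\frac{(G_k^2)_{jj}}{g_{jj}}\leq4\omega h_k\|G_k\|.\qedhere$$
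\end{proof}

Put $W_k=(P_k^TP_k)^{-1}$ and $\xi_k=X_k-h_kG_k$. By \eqref{X}, $W_{k+1}=W_k+P_k^{-1}X_kP_k^{-T}$. The key point is that $P_k^{-1}G_kP_k^{-T}=G$ does not depend on $k$. Therefore
\begin{equation}\label{mart}
W_k=I+t_kG+\sum_{s<k}P_s^{-1}\xi_sP_s^{-T},\qquad\mathbb{E}_s\xi_s=0.
\end{equation}
For $m\geq2$ we have $0\preceq h_sG_s\preceq\omega I$, so the Lemma gives
\begin{equation}\label{xi}
\|\xi_s\|\leq2\omega\qquad\mbox{and}\qquad\mathbb{E}_s\xi_s^2\preceq4\omega h_s\|G_s\|\,I.
\end{equation}

\subsection{Proof of Theorem \ref{thm1}.}
\begin{proof}
In this proof $A^{(s)}$ is the original walk, for which \eqref{X} holds with $c=g_{ij}$. Let $v$ be a unit right singular vector of $A$ for $\sigma_n$, and let $Z_s=\|(A^{(s)})^{-T}v\|^2$. Then $Z_0=\sigma_n^{-2}\geq1$ and $Z_s\leq\sigma_n(A^{(s)})^{-2}$. Since the energy is constant,
$$z_s:=Z_s/Z_0\leq K(A^{(s)})/K(A).$$
With $y=(A^{(s)})^{-T}v$, identity \eqref{X} gives $Z_{s+1}-Z_s=2g_{ij}y_iy_j$. We have $y^TG_sy=1$, $g_{ii}=1$ and $|g_{ij}|\leq1$. Averaging over the $N=n(n-1)$ pairs,
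$$\mathbb{E}_s(Z_{s+1}-Z_s)=\frac{2(1-Z_s)}{N},\qquad\mathbb{E}_s(Z_{s+1}-Z_s)^2\leq\frac{4Z_s^2}{N}.$$
Let $\nu$ be the first $s$ with $|z_s-1|\geq\eta$. For $s<\nu$ we have $0<z_s<2$, and thus
$$\mathbb{E}_s(z_{s+1}-1)^2-(z_s-1)^2\leq\frac{4\,|z_s-1|\,|Z_0^{-1}-z_s|}{N}+\frac{4z_s^2}{N}\leq\frac{24}{N}.$$
Hence $\eta^2\,\mathbb{P}(\nu\leq k)\leq\mathbb{E}(z_{\min(k,\nu)}-1)^2\leq24k/N$. The event in the statement implies $\nu\leq k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}.}
We use the matrix Freedman inequality \cite[Theorem 1.2]{tropp} in the following form. Let $(M_k)$ be a martingale of symmetric $m\times m$ matrices with $M_0=0$. If, almost surely, all increments have norm at most $\beta$ and $\|\sum_s\mathbb{E}_s(M_{s+1}-M_s)^2\|\leq v$, then
\begin{equation}\label{freedman}
\mathbb{P}\Big(\sup_k\|M_k\|>a\Big)\leq2m\exp\Big(-\frac{a^2}{2v+2a\beta/3}\Big).
\end{equation}

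\begin{proof}
Rescaling $A$ changes neither $P_k$ nor $t_kG$, so we assume $\sigma_1=1$. Let $T(t)=I+tG$. Call $k$ \emph{good} if \eqref{law} holds at $k$, and let $\nu\geq1$ be the first index that is not good. We have $(A^{(k)})^TA^{(k)}=A^TW_k^{-1}A$, and the nonzero eigenvalues of $A^TT(t)^{-1}A$ are $(\sigma_\ell^{-2}+t)^{-1}$. Since inversion reverses $\preceq$, the min-max principle shows that every good $k$ satisfies \eqref{sing}. In particular, for good $s$,
\begin{equation}\label{top}
\frac{2}{3(1+t_s)}\leq\|G_s\|\leq\frac{2}{1+t_s}.
\end{equation}

We control the sum in \eqref{mart} separately on each scale of the clock. For an integer $1\leq q\leq\lceil L\rceil$, let $T_q=T(e^q-1)$ and $B_s=T_q^{-1/2}P_s^{-1}$. Call $s$ \emph{active} if $s<\nu$ and $1+t_{s+1}\leq e^q$. This is determined by the first $s$ steps, so
$$M_k^{(q)}=\sum_{s<k,\ s~\mathrm{active}}B_s\xi_sB_s^T$$
is a martingale. For active $s$ we have $W_s\preceq(1+\varepsilon)T(t_s)\preceq\frac32T_q$, which means $\|B_s\|^2\leq3/2$. By \eqref{xi} and \eqref{top}, the increments have norm at most $3\omega$, and
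$$\big\|\mathbb{E}_s(B_s\xi_sB_s^T)^2\big\|\leq\|B_s\|^4\,\|\mathbb{E}_s\xi_s^2\|\leq9\omega h_s\|G_s\|\leq18\omega\,\frac{h_s}{1+t_s}.$$
Since $F_s\geq\|G_s\|$, the lower bound in \eqref{top} gives $h_s/(1+t_s)\leq3\omega/m\leq1$. Using $u\leq2\log(1+u)$ on $[0,1]$,
$$\sum_{s~\mathrm{active}}\big\|\mathbb{E}_s(B_s\xi_sB_s^T)^2\big\|\leq36\omega\sum_{s~\mathrm{active}}\log\frac{1+t_{s+1}}{1+t_s}\leq36\omega q\leq72\omega L.$$
We apply \eqref{freedman} with $a=\varepsilon/3$ and sum over the at most $2L$ values of $q$. Outside an event of probability at most
$$4mL\exp\Big(-\frac{\varepsilon^2}{1400\,\omega L}\Big)\leq\delta,$$
we have $\|M_k^{(q)}\|\leq\varepsilon/3$ for all $k$ and $q$. We assume this from now on.

Suppose that $\nu<\infty$ and $\log(1+t_\nu)\leq L$, and take $q=\lceil\log(1+t_\nu)\rceil$. Then every $s<\nu$ is active, and \eqref{mart} reads
$$M_\nu^{(q)}=T_q^{-1/2}\big(W_\nu-T(t_\nu)\big)T_q^{-1/2}.$$
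The ratio $(1+(e^q-1)\lambda)/(1+t_\nu\lambda)$ is nondecreasing in $\lambda\in[0,1]$ and is at most $e$ at $\lambda=1$. Hence $T_q\preceq3T(t_\nu)$, and so $\pm(W_\nu-T(t_\nu))\preceq\varepsilon T(t_\nu)$. Thus $\nu$ is good, a contradiction. This proves \eqref{law} and \eqref{sing}.

It remains to identify the clock. Let $\Phi(t)=\log\det T(t)$, so that
$$\Phi'(t)=\sum_\ell\frac{\sigma_\ell^2}{1+t\sigma_\ell^2}.$$
For good $s$, \eqref{sing} gives $1-\varepsilon\leq\Phi'(t_s)/F_s\leq1+\varepsilon$. Therefore $y=h_s\Phi'(t_s)$ lies between $(1-\varepsilon)2\omega/m$ and $(1+\varepsilon)2\omega/m$. The increment
$$\Phi(t_{s+1})-\Phi(t_s)=\sum_\ell\log\Big(1+\frac{h_s\sigma_\ell^2}{1+t_s\sigma_\ell^2}\Big)$$
lies between $\log(1+y)$ and $y$. Moreover, $\log(1+y)\geq(1-\varepsilon)y$ because $y\leq2\varepsilon$. Summing over $s$ shows that \eqref{clock} holds at $k$ as soon as all $s<k$ are good.
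\end{proof}

\subsection{Proof of the Corollary.}
\begin{proof}
We keep $\sigma_1=1$, write $\kappa=\kappa(A)$ and work on the event from the previous proof. Let $k_*$ be the first index with $\log(1+t_{k_*})>L$. It exists because $F_k$ is nonincreasing. All earlier indices are good, so \eqref{clock} holds at $k_*$, and
$$\frac54\cdot\frac{2\omega k_*}{m}\geq\Phi(t_{k_*})\geq n\big(\log(1+t_{k_*})-2\log\kappa\big)>\frac{nL}{2}.$$
Thus $k_*>mnL/(8\omega)$, and Theorem \ref{thm2} covers every $k$ in the statement.

Let $\tau=\sum_{\ell>r}\sigma_\ell^2\geq\kappa^{-2}$ and $t^*=r/(\varepsilon\tau)$. Then $1+t^*\leq n\kappa^2/\varepsilon$, so
$$\Phi(t^*)\leq r\log(1+t^*)+t^*\tau\leq2r\big(\log(n\kappa)+1/\varepsilon\big)\leq rL/8.$$
If $k\geq mrL/(8\omega)$, then \eqref{clock} gives $\Phi(t_k)\geq rL/8$, and hence $t_k\geq t^*$. By \eqref{sing},
$$\frac{\sigma_\ell(A^{(k)})^2}{\sigma_n(A^{(k)})^2}\leq\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\sigma_n^{-2}+t_k}{\sigma_\ell^{-2}+t_k}\leq\frac{1+\varepsilon}{1-\varepsilon}\min\Big\{1+\frac{\varepsilon\tau}{r\sigma_n^2},\ \frac{\sigma_\ell^2}{\sigma_n^2}\Big\}.$$
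We sum the first bound over $\ell\leq r$ and the second over $\ell>r$, and use $(1+\varepsilon)^2/(1-\varepsilon)\leq1+5\varepsilon$. The claim about $\kappa(A^{(k)})$ is the case $\ell=1$, $r=n-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}.}
We need two standard facts.
\begin{enumerate}
\item If $N\geq v$, then $N$ real polynomials of degree at most $d$ in $v$ variables attain at most $(8edN/v)^v$ sign vectors in $\{-,0,+\}^N$. This is Warren's theorem \cite{warren}, in the form given in \cite{gj}.
\item If $f$ is $\Lambda$-Lipschitz on $SO(n)$ for the Frobenius norm and $U$ is uniform, then $\mathbb{P}(|f(U)-\mathbb{E}f(U)|\geq a)\leq2\exp(-(n-2)a^2/(24\Lambda^2))$, see \cite[Theorem 5.17]{meckes}.
\end{enumerate}

\begin{proof}
The set of preconditioners is unbounded, so we first pass to a bounded transform. Given $P$, put
$$M=P^TP\qquad\mbox{and}\qquad H=(M-I)(M+I)^{-1},$$
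so that $\|H\|\leq1$. Multiplying an invertible $P$ by $a>0$ changes neither $K(PA)$ nor $\kappa(PA)$. As $a$ runs from $0$ to $\infty$, $\tr H$ runs from $-n$ to $n$. We may thus rescale $P$ so that $\tr H=0$. For $x>0$,
$$x-1-2\,\frac{x-1}{x+1}=\frac{(x-1)^2}{x+1}\geq0.$$
Applying this to the eigenvalues of $M$ and of $M^{-1}$ gives
\begin{equation}\label{cayley}
M\succeq I+2H\qquad\mbox{and}\qquad M^{-1}\succeq I-2H.
\end{equation}

Next we construct a net for the matrices $H$. We may take $c_0\leq1$, so that $n\leq k\leq n^2$. There are at most $(n+k)^{2k+n}\leq(2k)^{3k}$ ways to choose the arguments of the $k$ operations and the $n$ outputs. Fix one of them. The entries of $M$ are then polynomials of degree at most $4k$ in $v=2k+1$ variables, namely the $2k$ constants and the scale $a$. Each entry of $H$ has the form $f_{ij}/D$, where $D=\det(M+I)>0$ and both $f_{ij}$ and $D$ have degree at most $4kn$. Consider the polynomials
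$$f_{ij}-\gamma D,\qquad1\leq i,j\leq n,\qquad\gamma\in\frac{\varepsilon}{8n}\mathbb{Z}\cap[-1,1].$$
Their number lies between $v$ and $17n^3/\varepsilon$. If two choices of the variables give the same sign vector, the corresponding matrices $H$ differ by at most $\varepsilon/(8n)$ in each entry, and so by at most $\varepsilon/8$ in norm. From each sign class that contains a matrix $H$ of trace zero, we select one such matrix. By (1), this yields a deterministic set $\mathcal{H}$ of at most $(n/\varepsilon)^{Ck}$ symmetric matrices of trace zero and norm at most 1, with $C$ universal. Every $H$ that we need to consider is within $\varepsilon/8$ of an element of $\mathcal{H}$.

Let $u_\ell$ and $v_\ell$ be the columns of $U$ and $V$. For $H\in\mathcal{H}$ and $J\subseteq\{1,\dots,n\}$, the function $f(U)=\sum_{\ell\in J}u_\ell^THu_\ell$ has mean zero and is $2\sqrt{|J|}$-Lipschitz. It does not change when a column changes sign, so it has the same law on $O(n)$ and $SO(n)$. By (2), if $|J|\geq r$, then
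$$\mathbb{P}\big(|f(U)|\geq\varepsilon|J|/8\big)\leq2e^{-c_1\varepsilon^2nr}$$
with $c_1>0$ universal. We take a union bound over $\mathcal{H}$ and over the at most $n+1$ sets
$$J=\{1,\dots,s\}\quad(r\leq s\leq n)\qquad\mbox{and}\qquad J=\{n-r+1,\dots,n\}.$$
If $c_0$ is small enough, the total failure probability is at most $e^{-c_0\varepsilon^2nr}$. Outside this event, the matrix $H$ of every rescaled invertible $P$ of cost at most $k$ satisfies $|\sum_{\ell\in J}u_\ell^THu_\ell|\leq\varepsilon|J|/4$ for all these $J$. By \eqref{cayley},
\begin{equation}\label{avg}
\sum_{\ell\in J}\|Pu_\ell\|^2\geq\Big(1-\frac\varepsilon2\Big)|J|\qquad\mbox{and}\qquad\sum_{\ell\in J}\|P^{-T}u_\ell\|^2\geq\Big(1-\frac\varepsilon2\Big)|J|.
\end{equation}

Summation by parts, with $\sigma_{n+1}=0$, now gives
$$\|PA\|_F^2=\sum_{s=1}^n(\sigma_s^2-\sigma_{s+1}^2)\sum_{\ell\leq s}\|Pu_\ell\|^2\geq\Big(1-\frac\varepsilon2\Big)\Big(r\sigma_r^2+\sum_{\ell>r}\sigma_\ell^2\Big).$$
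Furthermore, $PAv_\ell=\sigma_\ell Pu_\ell$ and $(PA)^{-T}v_\ell=\sigma_\ell^{-1}P^{-T}u_\ell$. Using \eqref{avg} for the first $r$ and the last $r$ indices, we get
$$\|PA\|^2\geq\Big(1-\frac\varepsilon2\Big)\sigma_r^2\qquad\mbox{and}\qquad\|(PA)^{-1}\|^2\geq\Big(1-\frac\varepsilon2\Big)\sigma_{n-r+1}^{-2}.$$
Both claims follow, since $(1-\varepsilon/2)^2\geq1-\varepsilon$.
\end{proof}

\subsection{The case of fixed $\omega$.}\label{fixed}
Theorem \ref{thm2} needs $\omega$ to be small. We finish by showing that any amount of inelasticity gives a gain on the time scale $nr$, provided that the top $r$ singular values are sufficiently dominant.

\begin{proposition}
Let $0<\omega<1$, let $A\in\mathbb{R}^{n\times n}$ be invertible and let $1\leq r<n$. Put
$$\rho=\frac{\sum_{\ell>r}\sigma_\ell^2}{\|A\|_F^2}\qquad\mbox{and}\qquad\gamma=\frac{(1-\omega)^2}{(1-\omega)^2+24\omega\sqrt r}.$$
For each $k\geq6nr\log(1/\rho)/(\omega(1-\omega))$, with probability at least $1/2$,
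$$K(A^{(k)})\leq48\,n\,\rho^\gamma K(A)+8k.$$
\end{proposition}

\begin{proof}
By \eqref{energy} and the rule for $i=j$, every step lowers the energy by at least $\frac23(1-\omega)c_{ij}g_{ij}$. With \eqref{pc}, this gives
$$\mathbb{E}_s(F_{s+1}-F_s)\leq-\tfrac13(1-\omega)h_s\|G_s\|_F^2.$$
Let $\Pi$ project onto the last $n-r$ right singular vectors of $A$, and put $Y_s=\|A^{(s)}\Pi\|_F^2$. We have $R_s^TR_s=(I+X_s)^{-1}\preceq I-X_s+X_s^2/(1-\omega)$, so the Lemma gives
$$\frac{\mathbb{E}_s(Y_{s+1}-Y_s)}{Y_s}\leq\frac{4\omega}{1-\omega}\,h_s\|G_s\|_F.$$
Let $\nu$ be the first $s$ with $Y_s>F_s/2$. For $s<\nu$ we have $F_s/2\leq F_s-Y_s\leq\sqrt r\,\|G_s\|_F$, and therefore
$$\frac{\mathbb{E}_s(F_{s+1}-F_s)}{F_s}\leq-\frac{1-\omega}{6\sqrt r}\,h_s\|G_s\|_F\leq-\frac{\omega(1-\omega)}{6nr}.$$
The function $(F,Y)\mapsto F^{1-\gamma}Y^\gamma$ is concave. By the choice of $\gamma$, the process $\Psi_s=F_s^{1-\gamma}Y_s^\gamma$ stopped at $\nu$ is thus a supermartingale, with $\Psi_0=\rho^\gamma F_0$. On the event $\nu\leq k$ we have $F_k\leq F_\nu\leq2\Psi_\nu$. Splitting according to this event,
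$$\mathbb{E}F_k\leq2\rho^\gamma F_0+e^{-\omega(1-\omega)k/(6nr)}F_0\leq3\rho^\gamma F_0.$$
So $F_k\leq F^*:=12\rho^\gamma F_0$ with probability at least $3/4$.

Now let $Z_s=\|(A^{(s)})^{-1}\|_F^2=\tr(A^{-1}W_sA^{-T})$. By \eqref{mart}, $\mathbb{E}_sZ_{s+1}=Z_s+2\omega/F_s$. Since $F_s$ is nonincreasing, $Q_s=Z_s\min(F_s,F^*)$ satisfies $\mathbb{E}_sQ_{s+1}\leq Q_s+2$. Hence $Q_k\leq4F^*Z_0+8k$ with probability at least $3/4$. When both events occur, $K(A^{(k)})\leq F_kZ_k=Q_k$. The claim follows from $F_0Z_0\leq nK(A)$.
\end{proof}

For instance, fix any $\omega<1$ and $r=1$. Take $n$ unit rows whose pairwise inner products are all equal, and so close to 1 that $\rho=n^{-3/\gamma}$. Then $K(A)\geq1/\rho\geq n^3$. For large $n$, with probability at least $1/2$, $O_\omega(n\log n)$ inelastic steps divide $K(A)$ by at least $n$. By Theorem \ref{thm1}, the original walk needs order $n^2$ steps to divide it by 2. We do not know whether the exponent $\gamma$ can be taken independent of $r$.

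\end{document}
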